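\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bdelta}{{\boldsymbol{\delta}}}
\newcommand{\bbeta}{{\boldsymbol{\beta}}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}

\title{What does a Fixed Composition Cost?\\ Sharp Bounds: With Supplement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many sequence models combine tokens along one fixed computation graph, while the functions they should learn may use a different graph for each input. Ram, Klinger and Gray placed the resulting approximation error between the orders $\bdelta$ and $\bdelta/\bbeta$, where $\bdelta$ and $\bbeta$ are the largest absolute and relative influence of a token. These orders can differ by a factor of the sequence length, and the lower bound rests on three structural assumptions. In this paper, we remove those assumptions and show that the error has order $\bdelta/\bbeta$, in every latent dimension and for every graph of uniform in-degree. For sign encoders of large dimension, we determine the error exactly, and obtain a necessary and sufficient condition for a fixed graph to replace input-dependent ones. Finally, we show that the same quantity governs learning: with in-degree $k$, at most $k$ sinks, latent dimension $d$ and $N$ samples, the minimax risk has order $\min\{1,(\bdelta/\bbeta)N^{-1/(kd)}\}$.
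\end{abstract}

\section{Introduction}
Different sentences have different parse trees. A recurrent network, or a transformer with a fixed attention pattern, nonetheless processes all sequences of length $L$ along the same graph. It is natural to ask how much is lost by doing so.

Ram {\em et al.}~\cite{rkg} made this question precise. They describe a model by a computation DAG, or cDAG, and measure each token by its {\em locus of influence}, or LoI. Their main theorem bounds the error of approximating an input-dependent cDAG by an input-agnostic one of the same complexity:
\begin{equation}\label{eq:old}
C_l\,\bdelta\ \le\ \text{error}\ \le\ C_u\,\bdelta/\bbeta .
\end{equation}
For balanced trees and dense transformers $\bbeta=1/L$. Thus \eqref{eq:old} leaves open {\em whether a fixed graph loses the influence of one token or of the whole sequence}.

\paragraph{Our contributions.}
We show that it loses the influence of the whole sequence:
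\begin{itemize}
\item We raise the lower bound in \eqref{eq:old} to order $\bdelta/\bbeta$, with explicit constants and without the structural assumptions (A1)--(A3) of \cite{rkg} (Theorem~\ref{thm:main}).
\item For sign encoders of large dimension, we compute the error exactly, even when the approximating model has a different complexity (Theorem~\ref{thm:exact}). We apply the formula to existing architectures.
\item We prove matching upper and lower bounds on the risk of learned compositional functions, for general cDAGs (Theorem~\ref{thm:learn}).
\end{itemize}

\section{Related Work}
The closest work is that of Ram {\em et al.}~\cite{rkg}, to whom the framework, the sensitivity bound \eqref{eq:sens} and the order of our approximation upper bound are due. Their lower bound assumes a target that uses a cDAG isomorphic to the fixed one (A1), agrees with the approximation on the fixed cDAG (A2), and has sensitivity proportional to $\bdelta$ (A3). They also bound the generalization gap on binary trees by a term of order $\bdelta C_N\sqrt N$, without establishing a rate for $C_N$. We are not aware of a later improvement of either result.

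Ram {\em et al.}~\cite{focus} compare input-dependent and input-agnostic sparse attention in terms of convergence and generalization. Baykal {\em et al.}~\cite{baykal} show that networks with data-dependent routing can match dense networks on Lipschitz targets. In contrast to these works, we determine the worst-case approximation error caused by giving up input dependence.

It is known that learning rates for compositional functions depend on the arity of the constituents; see Schmidt-Hieber~\cite{sh}, and Huang {\em et al.}~\cite{huang} for norm-constrained networks and DAG-structured targets. Kocabay {\em et al.}~\cite{kocabay} give upper bounds, exponential in the depth, for trees over a finite set of operators. Kozdoba and Mannor~\cite{km} represent a class of one-step mechanisms with a given input-dependent selector as a Lipschitz ball, and bound its learning rates from both sides. Our exponent $1/(kd)$ is of this familiar kind. The new part is the sharp dependence on the graph when one unknown function is shared by all nodes.

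Our proofs use several standard ideas. Testing against parity is basic in Boolean analysis~\cite{odonnell}, and Hahn~\cite{hahn} used the small influence of single tokens to show that transformers struggle with parity. Proposition~\ref{prop:rep} uses the Fr\'echet--Kuratowski embedding by distance functions and McShane's extension formula~\cite{mcshane}. Theorem~\ref{thm:learn} uses the counting argument of Kolmogorov and Tikhomirov~\cite{kt}, the Occam bound~\cite{occam}, and a hypercube of bump functions~\cite{tsybakov}. We prove the versions that we need.

\section{Defining the Cost of a Fixed Composition}\label{sec:defs}
We first recall the framework of \cite{rkg}. Let $\cI$ be a finite dictionary with at least two tokens, let $\cX=\cI^L$, and write $[L]=\{1,\dots,L\}$ and $t_\pm=\max\{\pm t,0\}$. Except in the learning results, the latent space $\cH$ is $\mathbb R^d$ with an arbitrary norm. We fix constants $c,\gamma>0$.

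\begin{definition}[cDAG]
A cDAG $G$ is a finite DAG with sources $1,\dots,L$ and a set $V(G)$ of internal nodes. Each $v\in V(G)$ has an ordered list $p_1(v),\dots,p_k(v)$ of $k\ge2$ distinct parents; two nodes may have the same list. Distinct childless internal nodes $s_1,\dots,s_m$, with $m\ge1$, are designated as sinks. A {\em reordering} of $G$ permutes the entries within each parent list. A {\em relabeling} applies one permutation of the sources to all the lists.
\end{definition}

\begin{definition}[Compositional function]
A compositional function $f:\cX\to\mathbb R$ has an encoder $e:\cI\times[L]\to\cH$, a cDAG $D(X)$ for each input $X$, a span processor $g:\cH^k\to\cH$ and a read-out $h:\cH^m\to\mathbb R$, where
\begin{equation}\label{eq:lip}
\|g(z)-g(z')\|\le c\sum_{j=1}^k\|z_j-z_j'\|,\qquad
|h(z)-h(z')|\le\gamma\sum_{j=1}^m\|z_j-z_j'\|.
\end{equation}
In $D(X)$, source $i$ has value $z_i=e(x_i,i)$ and internal node $v$ has value $z_v=g(z_{p_1(v)},\dots,z_{p_k(v)})$. The output is $f(X)=h(z_{s_1},\dots,z_{s_m})$. We call $f$ {\em input-agnostic} if $D$ is constant, and {\em centered} if $g(0,\dots,0)=0$.
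\end{definition}

\begin{definition}[LoI]
The LoI of a node $u$ is $\delta_u=\sum_Pc^{|P|}$, summed over the paths $P$ from $u$ to a sink. A sink has LoI $1$. The {\em total LoI} and the {\em least LoI} of $G$ are
\[
\Lambda(G)=\sum_{i\in[L]}\delta_i,\qquad \mu(G)=\min_{i\in[L]}\delta_i\le\Lambda(G)/L .
\]
The relative LoI of source $i$ is $\beta_i=\delta_i/\Lambda(G)$.
\end{definition}

A {\em family} $\cG$ is a nonempty set of cDAGs with common $k$ and $m$ and bounded total LoI. We write $\Lambda(\cG)$ and $\mu(\cG)$ for the suprema over its members. Let $\cG(k,q,m,\bdelta,\bbeta)$ consist of the cDAGs with out-degree at most $q$, $\max_i\delta_i=\bdelta$ and $\max_i\beta_i=\bbeta$. This set is closed under reordering and relabeling, and each member has
\[
\Lambda(G)=\bdelta/\bbeta .
\]
We take $\bdelta$ and $\bbeta$ to be attained, as the proof of \eqref{eq:old} does. If they are read only as upper bounds, our results hold with $\Lambda(\cG)$ in place of $\bdelta/\bbeta$.

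\begin{definition}[Approximation gap]\label{def:gap}
Fix an encoder. For families $\cG$ and $\cG'$, let
\[
\cE(\cG,\cG')=\sup_f\ \inf_{\mathsf f}\ \max_{X\in\cX}|f(X)-\mathsf f(X)| .
\]
Here $f$ ranges over the centered functions with all cDAGs in $\cG$, and $\mathsf f$ over the centered input-agnostic functions with a cDAG in $\cG'$.
\end{definition}

Two points deserve comment. (i)~The display in \cite[Theorem 1]{rkg} selects $X$ before $\mathsf f$. Taken literally, that quantity is zero, since adding a constant to a read-out fits any one input. The discussion there instead selects $\mathsf f$ before both $f$ and $X$. A lower bound on $\cE$ implies one for that order, and provides a single target that defeats every $\mathsf f$. (ii)~Some control of $g(0,\dots,0)$ is necessary, since the gap can otherwise be infinite. Appendix~\ref{app:main} shows this, and treats uncentered functions as well.

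\paragraph{Scales of the encoder.}
As in \eqref{eq:old}, the constants depend on the encoder. Its {\em radius} is $r=\max_{x,i}\|e(x,i)\|$. Its {\em diameter} is $\Delta=\max_i\Delta_i$, where $\Delta_i=\max_{x,y}\|e(x,i)-e(y,i)\|$. For $\phi:\cH\to\mathbb R$, let $\osc_i(\phi)=\max_x\phi(e(x,i))-\min_x\phi(e(x,i))$. The {\em width} of the encoder is
\[
\rho=\min_w\max_\lambda\sum_{i\in[L]}w_i\osc_i(\lambda),
\]
over probability vectors $w$ and linear functionals $\lambda$ of norm one. If $e(x,i)$ is a token vector plus a position vector, then $\rho=\Delta$. This covers absent, added and concatenated positional encodings. Every encoder has $\rho\ge\min_i\Delta_i/d$ (see Appendix~\ref{app:defs}).

\section{Sharp Bounds for Compositional Functions}
\subsection{The Order of the Gap}
Our first result closes the range in \eqref{eq:old}. Appendix~\ref{app:main} contains the detailed statement and the proof.

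\begin{theorem}[condensed]\label{thm:main}
Let $\cG=\cG(k,q,m,\bdelta,\bbeta)$ be nonempty. For every latent space and every encoder with $\rho>0$ and $L\ge24\Delta/\rho$,
\[
\frac{\gamma\rho}{48}\cdot\frac{\bdelta}{\bbeta}\ \le\ \cE(\cG,\cG)\ \le\ \gamma r\cdot\frac{\bdelta}{\bbeta}.
\]
\end{theorem}

For the usual encoders, the length condition is just $L\ge24$. The lower bound improves that of \eqref{eq:old} by the order $1/\bbeta$, which can be as large as $L$. It holds on average under a product distribution, and the target can be built on any prescribed graph in $\cG$. Its span processor is a ReLU network with one hidden layer.

The idea is that one token can change the cDAG at all nodes at once, and so move the output by a constant fraction of the total LoI. With a fixed cDAG, that token only commands its own LoI. Our target uses the parity of the input to choose the order of arguments at each node, which is part of the cDAG~\cite[Appendix A.1]{rkg}. The same order of error also arises from an ordinary local parser.

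\begin{example}\label{ex:parse}
Let $\cI=\{-1,1\}$, $\cH=\mathbb R$, $e(x,i)=x$, $c>1$ and $L=3\cdot2^\ell$. Split the input into consecutive triples $(x,y,z)$. Bracket a triple as $((x\,y)\,z)$ if $y=1$ and as $(x\,(y\,z))$ if $y=-1$, and join the triples by a balanced binary tree. Let $g(u,v)=c(u+v)$ and $h(u)=\gamma u$. All these cDAGs have $\bdelta=c^{\ell+2}$ and $\bdelta/\bbeta=(2c)^\ell(2c^2+c)$.
\end{example}

\begin{proposition}\label{prop:parse}
Let $f$ be as in Example~\ref{ex:parse}. Every input-agnostic $\mathsf f$ with the same encoder and total LoI at most $\bdelta/\bbeta$ satisfies
\[
\max_X|f(X)-\mathsf f(X)|\ \ge\ \frac{2(c-1)}{3(2c+1)}\,\gamma\,\frac{\bdelta}{\bbeta}.
\]
\end{proposition}

\subsection{The Exact Gap}
We next ask how complex a fixed cDAG must be to remove the error. Write $\ell_\infty^d$ for $\mathbb R^d$ with the maximum norm. In large dimension, the LoIs completely determine what a fixed cDAG can express.

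\begin{proposition}\label{prop:rep}
Let $\cH=\ell^d_\infty$ with $d\ge|V(G)|\,|\cX|$, and fix any encoder. A map $F:\cX\to\mathbb R$ is a centered input-agnostic function with cDAG $G$ if and only if, for all $X,Y\in\cX$,
\[
|F(X)-F(Y)|\le\gamma\dist_G(X,Y),\quad\text{where}\quad \dist_G(X,Y)=\sum_i\delta_i\|e(x_i,i)-e(y_i,i)\| .
\]
\end{proposition}

A {\em sign encoder} is an injective map $e:\cI\times[L]\to\{-r,r\}^d\subset\ell_\infty^d$.

\begin{theorem}\label{thm:exact}
Fix a sign encoder. Let $\cG$ be closed under relabeling, with $\Lambda(\cG)$ attained at some $G$ with $|V(G)|\le d$. Then, for every family $\cG'$,
\[
\cE(\cG,\cG')\ \ge\ \gamma r\,\big(\Lambda(\cG)-\mu(\cG')\big)_+ .
\]
Equality holds if $\mu(\cG')$ is attained at some $G'$ with $|V(G')|\,|\cX|\le d$.
\end{theorem}

For $\cG=\cG'=\cG(k,q,m,\bdelta,\bbeta)$, the inequality and the upper bound of Theorem~\ref{thm:main}, which needs no length condition, give
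\[
\Big(1-\frac1L\Big)\gamma r\,\frac{\bdelta}{\bbeta}\ \le\ \cE(\cG,\cG)\ \le\ \gamma r\,\frac{\bdelta}{\bbeta}.
\]
A constant function achieves this upper bound. In the worst case, then, the best fixed cDAG improves on a constant by at most a fraction $1/L$.

\subsection{Existing Models}
Table~\ref{tab} lists the relevant quantities for the main cDAGs considered in \cite{rkg}. For recurrences, $\bdelta$ and $\Lambda$ have the same order, and the gain over \eqref{eq:old} is the removal of assumptions. For balanced trees and dense attention, the lower bound also grows by a factor of $L$.

\begin{table}[ht]
\centering
\caption{Largest, total and least LoI for fixed $c>1$. The attention cDAGs have $M$ levels of $L$ internal nodes, then one sink. Each internal node has $L$ (dense) or $K$ (sparse) parents in the previous level. There are $L^M$ paths from each source in the dense case, and $K^{M+1}$ paths in total in the sparse case.}\label{tab}
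\begin{tabular}{llll}
\toprule
Model & $\bdelta$ & $\Lambda=\bdelta/\bbeta$ & $\mu$\\
\midrule
Unidirectional recurrence & $c^{L-1}$ & $\Theta(c^L)$ & $c$\\
Bidirectional recurrence & $\Theta(c^L)$ & $\Theta(c^L)$ & $\Theta(c^{L/2})$\\
Balanced tree, $L=2^\ell$ & $c^\ell$ & $Lc^\ell$ & $c^\ell$\\
Dense attention & $L^Mc^{M+1}$ & $(Lc)^{M+1}$ & $L^Mc^{M+1}$\\
$K$-sparse attention & varies & $(Kc)^{M+1}$ & $\le(Kc)^{M+1}/L$\\
\bottomrule
\end{tabular}
\end{table}

In the equality case of Theorem~\ref{thm:exact}, the gap vanishes exactly when {\em the least LoI of the fixed cDAG reaches the total LoI of the targets}. For large $L$, a bidirectional recurrence can therefore replace balanced trees with input-dependent leaf order. A unidirectional recurrence cannot, although its $\bdelta$ and $\bbeta$ have the same orders. Dense attention can replace all input-dependent $K$-sparse patterns of the same depth exactly when $K^{M+1}\le L^M$. These are statements about cDAGs: they allow any routing rule, and any $g$ and $h$ satisfying \eqref{eq:lip}.

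\subsection{Systematic Generalization}
We now take $\cH=[-1,1]^d$ with the maximum norm, $c,\gamma\ge1$, and read-outs with values in $[0,1]$. Centering is not required. The learner knows the encoder and a finite set $\mathcal D$ of cDAG functions, all of whose cDAGs have total LoI at most $\Lambda$. Let $\mathcal F$ be the class of compositional functions with $D\in\mathcal D$. The learner sees $N$ independent samples $(X,f(X))$, with $X\sim\mathcal P$ and $f\in\mathcal F$. The risk is $R(\hat f)=\E_{X\sim\mathcal P}|\hat f(X)-f(X)|$. Ram {\em et al.}~\cite{rkg} consider $(k,q,m)=(2,1,1)$ and $|\mathcal D|=1$.

\begin{theorem}\label{thm:learn}
(a) Let $p=d\max\{k,m\}$, $\epsilon\ge0$ and $\xi\in(0,1)$. With probability at least $1-\xi$, every $\hat f\in\mathcal F$ with error at most $\epsilon$ on each sample satisfies
\[
R(\hat f)\ \le\ \epsilon+80\,\gamma\Lambda N^{-1/p}+\frac{\ln(|\mathcal D|/\xi)}N .
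\]
(b) Let $c>1$, and let $\mathcal D$ contain only the constant function $D\equiv G$, for any cDAG $G$. For every $N$ there are a dictionary, an encoder and a distribution such that every learner has, for some $f\in\mathcal F$,
\[
\E R(\hat f)\ \ge\ \tfrac14\min\big\{1,\ \kappa\gamma\Lambda(G)N^{-1/(kd)}\big\},\qquad
\kappa=\frac{c-1}{3k^{k+1}(kc-1)} .
\]
\end{theorem}

The empirical risk in (a) lies in $[0,\epsilon]$, so (a) also bounds the generalization gap. For any known cDAG with $m\le k$ and $c>1$, the minimax risk over all encoders and distributions has order
\[
\min\big\{1,\ \gamma(\bdelta/\bbeta)N^{-1/(kd)}\big\},
\]
with constants depending only on $k$ and $c$.

The bound in \cite{rkg} also assumes {\em coverage}: a test input splits into two sibling parts and a remainder, each of which occurs in some training sample. Part (a) needs no such assumption. Moreover, coverage does not improve the exponent.

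\begin{proposition}\label{prop:cover}
If $G$ is a binary tree, Theorem~\ref{thm:learn}(b) holds with the bound $\frac14\min\{1,\gamma\bdelta N^{-1/(2d)}/6\}$ for distributions under which all test inputs are covered with probability tending to one as $N\to\infty$.
\end{proposition}

For $d\ge2$, the rate $N^{-1/2}$, which \cite{rkg} obtains if $C_N=O(1/N)$, thus cannot hold uniformly over encoders and distributions.

\section{Conclusion}
We showed that the total LoI $\bdelta/\bbeta$ determines both the cost of fixing the cDAG and the minimax risk of learning. In large latent dimension, the least LoI of a fixed cDAG determines how much of that cost it recovers. We did not determine the smallest dimension in which the exact formula holds, or the optimal risk when $c\le1$ or $m>k$. We also did not treat cDAGs whose nodes have different in-degrees.

\appendix
\section{Technical Details for \S\ref{sec:defs}}\label{app:defs}
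\subsection{Propagation along a cDAG}
Splitting paths at their first edge gives, for every node $u$,
\begin{equation}\label{eq:rec}
\delta_u=\mathbf 1[u\text{ is a sink}]+c\sum_{v\text{ child of }u}\delta_v .
\end{equation}

\begin{lemma}\label{lem:unroll}
Suppose real numbers $a_u,b_v$ satisfy $a_v\le c\sum_ja_{p_j(v)}+b_v$ for all $v\in V(G)$. Then
\[
\sum_{j=1}^ma_{s_j}\le\sum_{i\in[L]}\delta_ia_i+\sum_{v\in V(G)}\delta_vb_v .
\]
Equality holds if all the hypotheses are equalities.
\end{lemma}
\begin{proof}
Multiply the hypothesis at $v$ by $\delta_v\ge0$ and sum. By \eqref{eq:rec},
\[
\sum_{v\in V(G)}\delta_va_v\le\sum_{\text{all }u}\delta_ua_u-\sum_ja_{s_j}+\sum_{v\in V(G)}\delta_vb_v .
\]
Cancel the terms $\delta_va_v$ of the internal nodes.
\end{proof}

Let $\Lambda^\circ(G)=\sum_{v\in V(G)}\delta_v$. Taking $a_u=1$ and $b_v=1-kc$ gives
\begin{equation}\label{eq:int}
\Lambda(G)=m+(kc-1)\Lambda^\circ(G).
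\end{equation}
Let $\Phi(z)$ be the output of fixed $G,g,h$ on arbitrary source values $z\in\cH^L$. Taking $a_u=\|z_u-z'_u\|$ and $b_v=0$ recovers the sensitivity bound of \cite{rkg}:
\begin{equation}\label{eq:sens}
|\Phi(z)-\Phi(z')|\le\gamma\sum_i\delta_i\|z_i-z_i'\| .
\end{equation}

\subsection{Correlation with parity}
A {\em cube} is a set $Q=\prod_i\{x_i^0,x_i^1\}\subseteq\cX$ with $x_i^0\ne x_i^1$. Its parity is $\chi(X)=(-1)^{|\{i:\,x_i=x_i^1\}|}$.

\begin{lemma}\label{lem:parity}
Let $X$ be uniform on a cube, and let $\mathsf f$ be input-agnostic with cDAG $\mathsf D$ and an encoder of diameter $\Delta'$. For every $f:\cX\to\mathbb R$,
\[
\E|f-\mathsf f|\ge\E[\chi f]-\gamma\Delta'\mu(\mathsf D)/2 .
\]
\end{lemma}
\begin{proof}
Choose a source $i$ of least LoI in $\mathsf D$, and let $X'$ be $X$ with its $i$-th token switched. Then $X'$ is uniform and $\chi(X')=-\chi(X)$. By \eqref{eq:sens},
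\[
\E[\chi\mathsf f]=\tfrac12\E\big[\chi(X)(\mathsf f(X)-\mathsf f(X'))\big]\le\gamma\Delta'\mu(\mathsf D)/2 .
\]
Now use $|f-\mathsf f|\ge\chi(f-\mathsf f)$.
\end{proof}

\subsection{Width of an encoder}
Clearly $\rho\le\Delta$. If $e(x,i)=t_x+\pi_i$, choose $x,y$ with $\|t_x-t_y\|=\Delta$, and $\lambda$ of norm one with $\lambda(t_x-t_y)=\Delta$. Then $\osc_i(\lambda)=\Delta$ for all $i$, so $\rho=\Delta$.

By Auerbach's lemma, every $d$-dimensional normed space has a basis of unit vectors whose coordinate functionals $\lambda_1,\dots,\lambda_d$ have norm one. Then $\|z\|\le\sum_j|\lambda_j(z)|$, so $\Delta_i\le\sum_j\osc_i(\lambda_j)$. Averaging with weights $w_i$ and taking the best $j$ gives $\rho\ge\min_i\Delta_i/d$.

\section{Technical Details for Theorem~\ref{thm:main}}\label{app:main}
\begin{theorem}\label{thm:full}
Fix any latent space and encoder.

(a) For every cDAG $G$, there are a cube $Q$ and a centered $f$, all of whose cDAGs are reorderings of $G$, with the following property. Let $\mathsf f$ be any input-agnostic function, centered or not, with any cDAG $\mathsf D$, any latent space and any encoder of diameter $\Delta'$. Then, for $X$ uniform on $Q$,
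\[
\E|f-\mathsf f|\ge\gamma\rho\Lambda(G)/24-\gamma\Delta'\mu(\mathsf D)/2 .
\]

(b) Let all cDAGs of $f$ have total LoI at most $\Lambda$. If $f$ is centered, or if its cDAGs are relabelings of one cDAG, then $f$ is uniformly within $\gamma r\Lambda$ of a constant. In general, if $kc>1$ and $b=\|g(0,\dots,0)\|$, it is within $\gamma\big(r+\frac b{kc-1}\big)\Lambda$ of a constant.
\end{theorem}

To deduce Theorem~\ref{thm:main}, let $\cG$ be any family closed under reordering. For $\mathsf D\in\cG$ and $L\ge24\Delta/\rho$,
\[
\Delta\mu(\mathsf D)/2\le\Delta\Lambda(\cG)/(2L)\le\rho\Lambda(\cG)/48 .
\]
Taking the supremum over $G\in\cG$ in (a) gives $\cE(\cG,\cG)\ge\gamma\rho\Lambda(\cG)/48$. Constants are centered input-agnostic functions, so (b) gives $\cE(\cG,\cG)\le\gamma r\Lambda(\cG)$.

\begin{proof}[Proof of (a)]
{\em The cube.} The definition of $\rho$, with $w_i=\beta_i$, gives a functional $\lambda$ of norm one with $\sum_i\delta_i\osc_i(\lambda)\ge\rho\Lambda(G)$. Write $\lambda_\pm(z)=(\lambda(z))_\pm$. Since $\osc_i(\lambda)\le\osc_i(\lambda_+)+\osc_i(\lambda_-)$, we may replace $\lambda$ by $-\lambda$ if needed to obtain
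\begin{equation}\label{eq:osc}
\sum_i\delta_io_i\ge\rho\Lambda(G)/2,\qquad\text{where } o_i=\osc_i(\lambda_-).
\end{equation}
For each $i$, choose distinct tokens $x_i^0,x_i^1$ at which $\lambda_-(e(\cdot,i))$ differs by $o_i$. These define $Q$. Let $n_i=\lambda_-(e(x_i,i))$ for sources, and let $n_v=o_v=0$ for internal nodes. Under the uniform distribution on $Q$, the variables $n_u$ are independent.

{\em The neural components.} Choose a unit vector $\omega$ with $\lambda(\omega)=1$, and let
\[
g(z_1,\dots,z_k)=c\,\omega\Big(\sum_{j\text{ odd}}\lambda_+(z_j)+\sum_{j\text{ even}}|\lambda(z_j)|\Big),\qquad
h(z_1,\dots,z_m)=\gamma\sum_j\lambda(z_j).
\]
These satisfy \eqref{eq:lip}, and $g(0,\dots,0)=0$. On any reordering of $G$, internal nodes have $\lambda(z_v)\ge0$, so $\lambda_-(z_u)=n_u$ at every node. Hence $a_u=\lambda_+(z_u)$ satisfies
\[
a_v=c\sum_ja_{p_j(v)}+c\sum_{j\text{ even}}n_{p_j(v)} .
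\]
Reordering preserves all LoIs. By Lemma~\ref{lem:unroll}, the output is
\begin{equation}\label{eq:out}
\gamma\sum_i\delta_i\lambda_+(e(x_i,i))+\gamma c\sum_{v\in V(G)}\delta_v\sum_{j\text{ even}}n_{p_j(v)} .
\end{equation}

{\em The cDAG function.} Consider a node $v$. If $k$ is odd, put a parent $u$ with the smallest $o_u$ in slot $k$. Split the remaining parents into a set $\Pi_v$ of pairs, and assign the pairs to the slots $(1,2),(3,4),\dots$. The paired parents carry at least $2/3$ of $\sum_jo_{p_j(v)}$. None of these choices depends on $X$.

For $X\in Q$, order each pair $\{u,u'\}$ so that the even slot has the larger of $n_u,n_{u'}$ if $\chi(X)=1$, and the smaller if $\chi(X)=-1$. This defines $D(X)$ on $Q$; elsewhere let $D(X)=G$. The even slot of a pair holds the value $\frac12(n_u+n_{u'})+\frac12\chi(X)|n_u-n_{u'}|$. By \eqref{eq:out}, we have $f=A+\chi S$ on $Q$, where $A$ is a sum of functions of one token each, and
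\[
S=\frac{\gamma c}2\sum_{v\in V(G)}\delta_v\sum_{\{u,u'\}\in\Pi_v}|n_u-n_{u'}| .
\]

{\em The correlation.} As $L\ge k\ge2$, we have $\E[\chi A]=0$, and so $\E[\chi f]=\E S$. For every real $t$, the triangle inequality gives $\E|n_u-t|\ge o_u/2$. Conditioning on either member of a pair yields
\[
\E|n_u-n_{u'}|\ge\max\{o_u,o_{u'}\}/2\ge(o_u+o_{u'})/4 .
\]
By \eqref{eq:rec} and \eqref{eq:osc},
\[
\E S\ge\frac{\gamma c}8\cdot\frac23\sum_{v\in V(G)}\delta_v\sum_jo_{p_j(v)}
=\frac\gamma{12}\sum_i\delta_io_i\ge\frac{\gamma\rho\Lambda(G)}{24}.
\]
Lemma~\ref{lem:parity} completes the proof.
\end{proof}

\begin{proof}[Proof of (b)]
Apply Lemma~\ref{lem:unroll} to $D(X)$ with $a_u=\|z_u\|$ and $b_v=b$. This gives
\[
|f(X)-h(0,\dots,0)|\le\gamma\big(r\Lambda+b\Lambda^\circ(D(X))\big).
\]
The centered case is $b=0$, and the general case follows from \eqref{eq:int}. If the cDAGs are relabelings of one another, they all have the same output on zero source values. By \eqref{eq:sens}, $f(X)$ is within $\gamma r\Lambda$ of that output.
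\end{proof}

\subsection{The need to control the offset}
Take Example~\ref{ex:parse} with $L=3$, but let $g(u,v)=cu+b$. Switching the middle token changes $f$ by $\gamma|(c^2-c)x+cb|$. By \eqref{eq:sens}, it changes an input-agnostic function of the same complexity by at most $2\gamma\bdelta$. The approximation error is therefore unbounded as $b\to\infty$.

\subsection{Proof of Proposition~\ref{prop:parse}}
\begin{proof}
The output $f(X)$ is $\gamma c^\ell$ times the sum, over the $2^\ell$ triples, of
\[
\varphi(x,1,z)=c^2x+c^2+cz,\qquad\varphi(x,-1,z)=cx-c^2+c^2z .
\]
Consider three pairs of inputs, each input repeating a single triple:
\[
(\pm1,1,1),\qquad(1,\pm1,-1),\qquad(1,-1,\pm1).
\]
Across these pairs, $\varphi$ changes by $2c^2$, $4c^2-2c$ and $2c^2$. So the three changes in $f$ sum to $\gamma(2c)^\ell(8c^2-2c)$. Each position is switched in exactly one pair. By \eqref{eq:sens}, the three changes in $\mathsf f$ sum to at most $2\gamma\bdelta/\bbeta=\gamma(2c)^\ell(4c^2+2c)$. Thus
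\[
6\max_X|f(X)-\mathsf f(X)|\ge4\gamma(2c)^\ell(c^2-c)=\frac{4(c-1)}{2c+1}\,\gamma\,\frac{\bdelta}{\bbeta}.\qedhere
\]
\end{proof}

\section{Technical Details for Theorem~\ref{thm:exact}}
We first show that one shared span processor can attain the LoIs of all sources at once. We write $z[\cdot]$ for coordinates.

\begin{lemma}\label{lem:probe}
Let $\cH=\ell_\infty^d$, and let $\mathcal T$ be a finite set with $|V(G)|\,|\mathcal T|\le d$. For $i\in[L]$ and $Y\in\mathcal T$, let $\psi_{i,Y}:\cH\to\mathbb R$ be $1$-Lipschitz and vanish at $0$. Then there are a span processor $g$ with $g(0,\dots,0)=0$, and maps $H_Y:\cH^m\to\mathbb R$ that are $1$-Lipschitz in each argument, such that evaluating $G$ on any source values $z_1,\dots,z_L$ gives
\[
H_Y(z_{s_1},\dots,z_{s_m})=\sum_i\delta_i\psi_{i,Y}(z_i)\qquad\text{for all }Y\in\mathcal T.
\]
\end{lemma}
\begin{proof}
Reserve a coordinate for each $(v,Y)\in V(G)\times\mathcal T$, and put $\psi_{v,Y}(z)=z[v,Y]$. Define
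\[
g(y_1,\dots,y_k)[v,Y]=c\sum_j\psi_{p_j(v),Y}(y_j),\qquad H_Y(y_1,\dots,y_m)=\sum_jy_j[s_j,Y],
\]
with all other coordinates of $g$ equal to zero. Each coordinate of $g$ vanishes at the origin and is $c$-Lipschitz in each argument, so $g$ satisfies \eqref{eq:lip} in the maximum norm. For fixed $Y$, the numbers $a_u=\psi_{u,Y}(z_u)$ satisfy $a_v=c\sum_ja_{p_j(v)}$. Apply Lemma~\ref{lem:unroll}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rep}]
Necessity is \eqref{eq:sens}. For sufficiency, use Lemma~\ref{lem:probe} with $\mathcal T=\cX$ and $\psi_{i,Y}(z)=\|z-e(y_i,i)\|-\|e(y_i,i)\|$. Let
\[
h=\min_{Y\in\cX}\Big\{F(Y)+\gamma H_Y+\gamma\sum_i\delta_i\|e(y_i,i)\|\Big\}.
\]
A minimum of functions satisfying \eqref{eq:lip} satisfies it too. The output on $X$ is $\min_Y\{F(Y)+\gamma\dist_G(X,Y)\}$. By hypothesis every term is at least $F(X)$, and the term $Y=X$ equals $F(X)$.
\end{proof}

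\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $\Lambda=\Lambda(\cG)$ and $\mu=\mu(\cG')$. All values of a sign encoder have norm $r$, and any two are at distance $2r$. In particular, $\Delta=2r$.

For the lower bound, apply Lemma~\ref{lem:probe} to $G$, with a single index $Y$ and
\[
\psi_i(z)=r-\min_{x\in\cI}\|z-e(x,i)\| .
\]
This function is $1$-Lipschitz and vanishes at $0$. Also, $\psi_i(e(x,i'))$ equals $r$ if $i'=i$, and $-r$ otherwise. Take $h=\gamma H_Y$. The output on $G$ is then $\gamma r\Lambda$ for every input.

Let $G^-\in\cG$ be the relabeling that replaces each source $i$ by $i+1$, cyclically. Evaluating $G^-$ amounts to evaluating $G$ with $z_i=e(x_{i+1},i+1)$, so its output is $-\gamma r\Lambda$ for every input. Fix a cube $Q$. Let $D(X)=G^-$ if $X\in Q$ and $\chi(X)=-1$, and let $D(X)=G$ otherwise. Then $f=\gamma r\Lambda\chi$ on $Q$. Lemma~\ref{lem:parity} gives $\E|f-\mathsf f|\ge\gamma r(\Lambda-\mu)$ for every admissible $\mathsf f$.

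For the upper bound, take any $f$ in Definition~\ref{def:gap}. By Theorem~\ref{thm:full}(b), it is within $\gamma r\Lambda$ of a constant $f_0$. Let $F$ be $f$ clipped to $[f_0-\gamma r\mu,\,f_0+\gamma r\mu]$, so that $|f-F|\le\gamma r(\Lambda-\mu)_+$. For $X\ne Y$,
\[
|F(X)-F(Y)|\le2\gamma r\mu\le\gamma\dist_{G'}(X,Y).
\]
By Proposition~\ref{prop:rep}, $F$ is a centered input-agnostic function with cDAG $G'$.
\end{proof}

\section{Technical Details for Theorem~\ref{thm:learn}}
\subsection{The upper bound}
\begin{lemma}\label{lem:cells}
For each integer $n\ge1$, the class $\mathcal F$ is a union of at most $|\mathcal D|\exp(4dn^p)$ cells, each of diameter at most $8\gamma\Lambda/n$ in the uniform norm.
\end{lemma}
\begin{proof}
First consider functions $\phi:[-1,1]^s\to[-1,1]$ that are $K$-Lipschitz in the maximum norm, with $K\ge1$. Divide the domain into $n^s$ equal subcubes, and record $\lfloor n\phi/(2K)\rfloor$ at each center. Two functions with the same record differ by at most $2K/n$ at the centers, and hence by at most $4K/n$ everywhere. The first entry of a record has at most $n+1$ possible values, and entries at adjacent centers differ by at most one. So there are at most $(n+1)3^{n^s-1}\le\exp(2n^s)$ records.

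Apply this to each of the $d$ coordinates of $g$, with $(s,K)=(kd,kc)$, and to $h$, with $(s,K)=(md,m\gamma)$. A cell is specified by these records and by $D\in\mathcal D$. As $2dn^{kd}+2n^{md}\le4dn^p$, the count follows.

For $f,f'$ in one cell, apply Lemma~\ref{lem:unroll} to $G=D(X)$, with $a_u=\|z_u-z_u'\|$ and $b_v=4kc/n$. The source terms vanish, so
\[
|f(X)-f'(X)|\le\frac{4\gamma}n\big(m+kc\Lambda^\circ(G)\big)\le\frac{8\gamma\Lambda}n .
\]
The last step uses \eqref{eq:int} and $kc\le2(kc-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}(a)]
Let $\eta=\ln(|\mathcal D|/\xi)/N$. For each $n$ and each cell, fix a representative $f'$ and the set
\[
B_{n,f'}=\{X:|f'(X)-f(X)|>\epsilon+8\gamma\Lambda/n\}.
\]
A set of probability $\theta$ contains no sample with probability at most $\exp(-N\theta)$. Since $\sum_{n\ge1}\exp(-dn^p)<1$, a union bound gives the following with probability at least $1-\xi$: every $B_{n,f'}$ that contains no sample has probability at most $5dn^p/N+\eta$.

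Work on this event, and let $f'$ represent a cell containing $\hat f$ at scale $n$. The training error condition implies that $B_{n,f'}$ contains no sample. Outside this set, $|\hat f-f|\le\epsilon+16\gamma\Lambda/n$.

For $t\in(0,1]$, take $n=\lceil16\gamma\Lambda/t\rceil$. By \eqref{eq:int} we have $\gamma\Lambda\ge1$, so $n\le17\gamma\Lambda/t$. Hence
\[
\mathcal P\big(|\hat f-f|>\epsilon+t\big)\le\min\{1,(t_0/t)^p\}+\eta,\qquad t_0=17\gamma\Lambda(5d/N)^{1/p}.
\]
Integrating over $t\in(0,1]$ gives $R(\hat f)\le\epsilon+\frac p{p-1}t_0+\eta$. Since $p\ge2d$, we have $\frac p{p-1}\le2$ and $(5d)^{1/p}\le\sqrt5$. Finally, $34\sqrt5<80$.
\end{proof}

\subsection{The lower bound}
We hide one bit in $g$ for each combination of $k$ tokens, and let the rest of the cDAG amplify it.

\begin{proof}[Proof of Theorem~\ref{thm:learn}(b)]
{\em Aligned nodes.} Let $V_1$ be the set of internal nodes whose parents are all sources, and let $W_1=\sum_{v\in V_1}\delta_v$. Every other internal node has an internal parent. Summing \eqref{eq:rec} over the internal nodes therefore gives $\Lambda^\circ(G)\ge m+c(\Lambda^\circ(G)-W_1)$. With \eqref{eq:int}, this yields
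\[
cW_1\ge m+(c-1)\Lambda^\circ(G)\ge\frac{c-1}{kc-1}\Lambda(G).
\]
Given a coloring $\tau:[L]\to\{0,1,\dots,k\}$, call $v\in V_1$ {\em aligned} if $\tau(p_j(v))=j$ for all $j$. Let $W$ be the sum of $\delta_v$ over the aligned nodes. Independent uniform colors from $[k]$ align each $v\in V_1$ with probability $k^{-k}$. So we can fix $\tau$ with
\begin{equation}\label{eq:W}
cW\ge k^{-k}\frac{c-1}{kc-1}\Lambda(G).
\end{equation}

{\em The distribution.} Let $n=k\lceil(2N)^{1/(kd)}\rceil\le3kN^{1/(kd)}$. Split the grid $A=\{-1/n,-2/n,\dots,-1\}^d$ into $k$ sets $A_1,\dots,A_k$ of equal size. Let $T=A_1\times\dots\times A_k$, so that $|T|=(n^d/k)^k\ge2N$. Take $\cI=A\cup\{0\}$ and $e(x,i)=x$. For $a\in T$, let the input $X^a$ have the token $a_{\tau(i)}$ at position $i$, where $a_0=0$. Since $W>0$, all the colors $1,\dots,k$ occur, and these inputs are distinct. Let $\mathcal P$ be uniform on them.

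{\em The targets.} For $\sigma\in\{0,1\}^T$, define
\begin{align*}
B_\sigma(z)&=\max_{a\in T}\ \sigma_a\Big(\frac1n-\max_j\|z_j-a_j\|\Big)_+,\\
g_\sigma(z)&=\Big(\min\Big\{1,\ c\max\Big\{B_\sigma(z),\ \sum_{j=1}^kz_j[1]_+\Big\}\Big\},\,0,\dots,0\Big),\\
h(z)&=\min\Big\{1,\ \gamma\sum_{j=1}^mz_j[1]_+\Big\}.
\end{align*}
Maxima and minima preserve Lipschitz bounds, so \eqref{eq:lip} holds. Let $f_\sigma\in\mathcal F$ be the resulting function, and evaluate it on $X^a$. Sources have nonpositive first coordinates, and internal nodes have nonnegative ones. There are three kinds of internal node:
\begin{itemize}
\item At an aligned node, the argument is $a$, and $B_\sigma=\sigma_a/n$.
\item At any other node of $V_1$, the argument lies in $\cI^k\setminus T$. Distinct tokens are at least $1/n$ apart, so $B_\sigma=0$.
\item At a node outside $V_1$, some argument has a nonnegative first coordinate. It is at least $1/n$ from $A$, so $B_\sigma=0$.
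\end{itemize}
Define $w_i=0$ at the sources and $w_v=c\sum_jw_{p_j(v)}+(c\sigma_a/n)\mathbf 1[v\text{ is aligned}]$. Since $c\ge1$, induction gives $z_v[1]=\min\{1,w_v\}$ at every internal node. Lemma~\ref{lem:unroll} gives $\sum_jw_{s_j}=\sigma_acW/n$. Since $\gamma\ge1$, we obtain
\[
f_\sigma(X^a)=\sigma_a\theta,\qquad\text{where }\theta=\min\{1,\gamma cW/n\}.
\]

{\em The risk.} Draw $\sigma$ uniformly. A test input $X^a$ is absent from the sample with probability at least $1-N/|T|\ge1/2$. In that case $\sigma_a$ is a fair bit independent of the labeled sample, so any prediction has expected error at least $\theta/2$. Hence some $\sigma$ has
\begin{equation}\label{eq:risk}
\E R(\hat f)\ge\theta/4\ge\tfrac14\min\big\{1,\ \gamma cWN^{-1/(kd)}/(3k)\big\}.
\end{equation}
Substituting \eqref{eq:W} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
The derivation of \eqref{eq:risk} applies to any coloring with $W>0$. A deepest leaf of the tree has a leaf as its sibling. Give these two leaves the colors $1$ and $2$, in slot order, and give all other leaves the color $0$. Then $cW=\bdelta$, and \eqref{eq:risk} with $k=2$ is the stated bound.

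Take these two leaves as the sibling parts. The remainder is the same in every input. Each token of $A$ occurs in its part with probability $2/n^d$ per sample. So all parts are seen with probability at least $1-n^d\exp(-2N/n^d)$. This tends to one, because $n^d\le6^d\sqrt N$.
\end{proof}

\end{document}
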